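# Sampling Error as Anomaly Score: One Pass of the Empirical Denoiser Is Asymptotically Worth d/2 Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score matching (DSM) detects anomalies by taking the norm of a learned score at a clean input. The usual explanation is that training recovers the true score, which is large at anomalies. We show that, for anomalies inside the support of the data, a general guarantee comes from the estimation error instead.

We study the exact minimizer of the empirical DSM loss as the sample size grows in fixed dimension $d$. For every almost everywhere differentiable density, a label-free noise scale gives it the limiting ROC curve of the $d/2$-nearest-neighbor detector, although its relative error as a score estimate diverges. In contrast, every histogram density has a rearrangement on which the norm of the true score ranks density levels arbitrarily close to chance, for all diagonal noise matrices at once.

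We then determine the large-sample value of noise tuning in the worst case over rearrangements of a histogram. Even when feature-wise scales with bounded ratios are chosen with knowledge of the anomalies, one pass is worth $(1+o(1))\,d/2$ neighbors as $d\to\infty$. Finally, letting $d$ grow after the sample size, we find three transitions in the noise scale. Between the last two, held-out points are ranked correctly and training points are ranked in reverse.

## 1 Introduction

A denoising detector is trained to undo Gaussian noise and flags inputs that it would move far. Kurtosis-guided DSM (K-DSM; Anonymous, 2026) shows that a single clean forward pass competes with the best tabular detectors, and that the choice of noise matters. This raises two questions. Why should the size of a log-density gradient reveal a low density? And how much can the best choice of noise achieve?

The analysis of K-DSM treats the first question as one of estimation. It bounds the error of the empirical DSM solution and transfers the bound to rankings, assuming that the true score already separates anomalies from normal points. That assumption is substantial. Multiplying a density by a constant on an isolated region leaves its score there unchanged.

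The sampling error does not share this invariance. An average over fewer neighbors fluctuates more, so the error is larger where the density is lower. We show that this effect gives a detector for general densities and that it determines the worst-case value of the method. Our contributions are as follows.

- **Detection without a margin assumption.** For any almost everywhere differentiable density, noise of order $n^{-1/(d+1)}$ makes the empirical score norm asymptotically equivalent to the $d/2$-nearest-neighbor distance on the support. Against anomalies uniform on the support, its limiting AUC-ROC is within $\sqrt{d+2}/d$ of optimal (Theorem 1, Corollary 1).
- **Failure of the true score.** Every histogram density can be rearranged so that no diagonal noise makes the true score norm useful for ranking its levels (Theorem 2).
- **The value of optimal noise.** Our main result is an exact formula for the best large-sample performance of diagonal noise with bounded ratios, in the worst case over rearrangements of a histogram. It matches $d/2$ neighbors up to an error that vanishes with $d$, uniformly over histograms (Theorems 3 and 4).
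- **Three transitions.** When $d\to\infty$ after $n\to\infty$, increasing the noise takes the ranking from chance to noisy to exact. On training points, a third transition separates reversed from correct rankings (Theorem 5).

## 2 Anomaly Ranking by the Empirical Score

**Denoising score matching.** Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$, and let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ contain positive noise scales. With $\varepsilon\sim\mathcal N(0,I_d)$, the empirical loss in noise units is

$$\widehat{\mathcal L}(f)=\frac1{2n}\sum_{i=1}^n\mathbb E_\varepsilon\|f(X_i+D\varepsilon)+\varepsilon\|^2 .$$

Put $K(u)=e^{-\|u\|^2/2}$ and $U_i=D^{-1}(X_i-x)$. The minimizer of this loss and its population counterpart, the *true score*, are

$$\hat f(x)=\frac{\sum_iK(U_i)U_i}{\sum_iK(U_i)},\qquad f^*_D(x)=\frac{\mathbb E[K(U_1)U_1]}{\mathbb EK(U_1)}. \tag{1}$$

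The detector ranks inputs by $\|\hat f(x)\|$. We call a sequence $D_n$ *admissible* if the ratio of its largest to its smallest scale stays bounded. The bound is arbitrary, and the overall scale is unrestricted. K-DSM's clipping keeps this ratio at most 30. The *noise volume* is

$$\nu_n=n(2\pi)^{d/2}\det D_n .$$

For small noise, $\nu_np(x)$ approximates the expected denominator of $\hat f(x)$, which we call the *local mass*.

**Evaluation.** Anomalies have a density $a$ that vanishes wherever $p$ does. They are *density-defined* if $a=p\,h(p)$ for a nonincreasing function $h$. Examples are the uniform law on a support of finite volume and $p$ conditioned on $\{p\le t\}$. By the Neyman–Pearson lemma, ranking by $-p$ is then optimal. Write $\mathrm{AUC}^*$ for its area under the ROC curve. When $\mathrm{AUC}^*>1/2$, a detector's *efficiency* is

$$\mathrm{Eff}=\frac{\mathrm{AUC}-1/2}{\mathrm{AUC}^*-1/2},$$

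with AUC averaged over the training sample.

Let $c(x,y)$ be the probability that $x$ scores above $y$, counting ties as one half. Since $c(x,y)+c(y,x)=1$,

$$\mathrm{AUC}-\tfrac12=\iint_{p(x)<p(y)}\big[a(x)p(y)-a(y)p(x)\big]\big(c(x,y)-\tfrac12\big)\,dx\,dy. \tag{2}$$

The bracket is nonnegative. Normalizing it to a probability measure $\mu$ on pairs gives $\mathrm{Eff}=\mathbb E_\mu[2c(x,y)-1]$. We write $\delta=\log(p(y)/p(x))$ for the contrast of a pair.

**Nearest neighbors.** Let $G_k,G_k'$ be independent Gamma variables of shape $k$. At almost every $x$ with $p(x)>0$, $n$ times the volume of the $k$-nearest-neighbor ball converges in law to $G_k/p(x)$. We use this limit to define the $k$-neighbor detector for every real $k>0$. Its efficiency is

$$\mathrm{Eff}_k=\mathbb E_\mu[2H_k(\delta)-1],\qquad H_k(\delta)=\Pr(e^\delta G_k>G_k').$$

### 2.1 Detection from Sampling Error

Let $(U_i)$ now be a Poisson process on $\mathbb R^d$ of intensity $N(2\pi)^{-d/2}$, and define

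$$S=\sum_iK(U_i),\qquad V=\sum_iK(U_i)U_i,\qquad F_N=V/S .$$

This is the output of (1) for perfectly flat data with local mass $\mathbb ES=N$. Its true score is zero, so $F_N$ consists entirely of sampling error.

**Theorem 1 (Local limits).** *Let $D_n$ be admissible, and let $x$ be a Lebesgue point of $p$ with $p(x)>0$.*

1. *If $\nu_n\to\nu\in(0,\infty)$, then $\hat f(x)\Rightarrow F_{\nu p(x)}$.*
2. *If $\nu_n\to0$, then $\nu_n\|\hat f(x)\|^d/\big(2^{d/2}\Gamma(d/2+1)\big)\Rightarrow G_1/p(x)$.*
3. *If $\nu_n\to\infty$, $\nu_n\|D_n\|^2\to0$, and $p$ is differentiable at $x$, then*

$$2^{d/2}\nu_n\|\hat f(x)\|^2\Rightarrow G_{d/2}/p(x),\qquad \nu_n\|f^*_{D_n}(x)\|^2\to0 .$$

*In each case, convergence at distinct points is joint, with independent limits.*

*Proof sketch.* In noise units, the sample near $x$ is nearly Poisson. In case 3, the output is a $d$-dimensional Gaussian vector whose variance is proportional to $1/p(x)$ and whose mean is negligible. Half a $\chi^2_d$ variable is $G_{d/2}$. Appendix A gives the proof.

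**Corollary 1 (Label-free calibration).** *Let $p$ be differentiable almost everywhere, and take $D_n=n^{-1/(d+1)}D_0$ for any fixed positive diagonal $D_0$.*

1. *For every anomaly density $a$ as above, the laws of $2^{d/2}\nu_n\|\hat f\|^2$ on normal and anomalous test points, given the training sample, converge in probability to those of the $d/2$-neighbor detector.*
2. *The same holds for any network $f_\theta$ with $\widehat{\mathcal L}(f_\theta)-\widehat{\mathcal L}(\hat f)=o_P(1/\nu_n)$.*
3. *If $a$ is uniform on $\{p>0\}$, then $\mathrm{AUC}^*-\lim_n\mathrm{AUC}\le\sqrt{d+2}/d$.*

### 2.2 The True Score under Rearrangement

Two densities are *rearrangements* of each other if their superlevel sets have equal volumes. A *histogram density* is constant on each of finitely many bins of equal volume and zero elsewhere. Rearranging $p$ while keeping $h$ fixed changes neither $\mathrm{AUC}^*$ nor $\mathrm{Eff}_k$. It can remove the signal from the true score norm.

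**Theorem 2 (Failure at every noise matrix).** *For every histogram density and every $\eta>0$, there is a rearrangement $p$, supported on finitely many boxes, with the following property. For every anomaly density that is a function of $p$,*

$$\sup_{D,\;t}\ \Big|\Pr_{X\sim a}\big(\|f_D^*(X)\|\le t\big)-\Pr_{X\sim p}\big(\|f_D^*(X)\|\le t\big)\Big|\le\eta ,$$

*where $D$ ranges over all positive diagonal matrices.*

*Proof sketch.* Place congruent boxes on a line with rapidly growing gaps, and assign the density levels cyclically. At any scale, all but one of the boxes are either isolated or merged into a single cluster. Isolated boxes have almost identical scores. Across a large cluster the score is monotone, so a threshold selects consecutive boxes, which contain all levels almost equally often (Appendix B).

Corollary 1 applies to this same density. For large $d$, the empirical solution is therefore nearly optimal against uniform anomalies on a problem where its population target fails at every noise matrix.

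### 2.3 The Value of Optimal Noise

Could another noise volume do better than $d/2$ neighbors? With $F'$ independent of $F$, define

$$C_d(N,\delta)=\Pr\big(\|F_N\|>\|F'_{Ne^\delta}\|\big).$$

This is the limiting probability of correctly ordering two points whose log densities differ by $\delta$. Following Theorem 1, set $C_d(0,\delta)=H_1(\delta)$ and $C_d(\infty,\delta)=H_{d/2}(\delta)$.

**Theorem 3 (Resolution of one pass).** *As $d\to\infty$,*

$$\epsilon_d:=2\sup_{N\in[0,\infty],\ \delta\ge0}\big[C_d(N,\delta)-H_{d/2}(\delta)\big]\longrightarrow0 .$$

*Proof sketch.* Multiplying the intensity by $e^\delta$ amounts to contracting the point process. This lowers $\log\|F_N\|^2$ by at most $(1+o(1))\delta$. When many neighbors contribute to $V$, their random directions add Gaussian noise of variance $2/d$, which is also the asymptotic variance of $\log G_{d/2}$. When few contribute, their random distances hide every vanishing contrast (Appendix C).

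Now allow the noise to depend on both $p$ and $a$, with no restriction on its overall scale:

$$\mathrm{Val}(p)=\sup_{\text{admissible }(D_n)}\ \limsup_{n\to\infty}\ \mathrm{Eff}(\|\hat f\|).$$

The supremum is over deterministic sequences.

**Theorem 4 (Worst-case value of noise tuning).** *Fix a histogram density and a nonincreasing $h$ defining anomalies with $\mathrm{AUC}^*>1/2$. In every dimension, minimizing over its rearrangements $p$ gives*

$$\min_p\mathrm{Val}(p)=\sup_{\nu\in[0,\infty]}\mathbb E_\mu\big[2C_d(\nu p(x),\delta)-1\big]. \tag{3}$$

*The right side is the same for all rearrangements. Consequently,*

$$\mathrm{Eff}_{d/2}\ \le\ \min_p\mathrm{Val}(p)\ \le\ \mathrm{Eff}_{d/2}+\epsilon_d .$$

*Proof sketch.* Theorem 1 gives the lower bound on every rearrangement. On the rearrangement of Theorem 2, nonvanishing noise is useless, and vanishing noise can use only sampling error (Appendix D).

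The error $\epsilon_d$ does not depend on the histogram, which makes the number $d/2$ sharp. Take two density levels with ratio $e^{1/\sqrt d}$, and let $\Phi$ be the standard normal distribution function. The value in (3) tends to $2\Phi(1/2)-1$, whereas $\mathrm{Eff}_{cd}\to2\Phi(\sqrt{c/2})-1$. No choice of admissible noise can guarantee $cd$ neighbors for any $c>1/2$.

## 3 Related Work

**Score-based detection.** K-DSM (Anonymous, 2026) supplies the detector, the idealization (1), and the use of rearrangement as a worst case. Its ranking bound needs a population margin and large local mass. Mahmood et al. (2021) illustrate how a single scale misses low-density modes, and Wenliang & Kanagawa (2020) describe the insensitivity of scores to mixture weights. Theorem 2 makes this failure simultaneous over all diagonal noise matrices. Livernoche et al. (2024) connect a different statistic, the estimated diffusion time, to nearest neighbors.

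**Counting from fluctuations.** The field $\hat f$ is the mean-shift vector of Fukunaga & Hostetler (1975). The Poisson and Gaussian approximations behind Theorem 1 are standard. The closest idea to our use of them is the Coin Flip Network (Lobel et al., 2023), which regresses on random signs so that its squared output norm estimates an inverse count. Here the directions to nearby observations act as those signs, under the unmodified DSM loss.

**High-dimensional kernel sums.** The first two thresholds in Section 4 correspond to the law-of-large-numbers and central-limit thresholds for sums of random exponentials (Ben Arous et al., 2005). Biroli & Mézard (2024) develop this picture for kernel density estimates. We derive its consequences for ranking by the score norm, together with a bound that is uniform over bandwidths.

**Training points.** Rao et al. (2025) use small clean-input score norms to identify training data. Section 4.2 locates the noise level below which the same effect reverses an anomaly ranking.

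## 4 Noise Calibration in High Dimension

### 4.1 Held-Out Observations

We now let $d\to\infty$ in the limit model of Theorem 1. The relevant parameter is

$$\alpha=\lim_{d\to\infty}e\,N_d^{2/d},$$

where $N_d$ is the local mass. It is proportional to the geometric mean of the noise variances. Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit-rate Poisson process, and put

$$\kappa(\alpha)=\begin{cases}0,&\alpha\le1,\\2-2/\alpha,&1<\alpha<2,\\1,&\alpha\ge2,\end{cases}\qquad
\xi_\alpha=\begin{cases}\log\sum_i\tau_i^{-2/\alpha}-2\log\sum_i\tau_i^{-1/\alpha},&\alpha<1,\\ \log\sum_i\tau_i^{-2/\alpha},&1\le\alpha<2,\\0,&\alpha\ge2.\end{cases}$$

A training observation adds one to its own denominator in (1) and nothing to the numerator. Its limiting output is therefore $F_N^{\rm in}=V/(1+S)$.

**Theorem 5 (Three transitions).** *Suppose $eN_d^{2/d}\to\alpha\in(0,\infty]$. There are constants $b_d,b_d'$ such that, for every fixed relative density $t>0$,*

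$$\log\|F_{tN_d}\|^2-b_d\ \Rightarrow\ -\kappa(\alpha)\log t+\xi_\alpha ,$$

*and*

$$\log\|F^{\rm in}_{tN_d}\|^2-b_d'\ \xrightarrow{\ P\ }\ \begin{cases}+\log t,&2\le\alpha<e,\\-\log t,&\alpha>e.\end{cases}$$

Consider two held-out points with a fixed density ratio different from one. They are ordered at chance for $0<\alpha\le1$, better than chance for $1<\alpha<2$, and correctly with probability tending to one for $\alpha\ge2$.

The endpoint $N=0$ is the one-neighbor detector, which beats chance. Performance thus falls and then rises as the noise grows, and by Theorem 2 it can fall again at nonvanishing noise. Large local mass is not required for exact ranking: at $\alpha=2$, the local mass is $(2/e+o(1))^{d/2}$.

### 4.2 Unsupervised (Contaminated) Setting

In unsupervised detection, the observations to be ranked are often the training data. The results above apply with $p$ equal to the contaminated density. For $2\le\alpha<e$, the denser of two training points receives the higher score with probability tending to one. A filter that discards high scores of $\hat f$ then discards the wrong point.

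Scoring each half of the data with a model trained on the other half removes this reversal. It eliminates the self-weight, and halving $n$ does not change $\alpha$.

## 5 Conclusion

For anomalies inside the support, the single-pass score norm has a general guarantee that comes from its sampling error. In the worst case over rearrangements of a histogram, the best admissible noise is characterized by its volume alone. Its value is $d/2$ nearest neighbors, to leading order in $d$.

**Limitations.** All results about $\hat f$ take $n\to\infty$ first. For smooth nonconstant densities, Eq. (5) below suggests that the required sample size grows like $e^{\Theta(d^2)}$. We report no experiments and do not claim that this mechanism explains benchmark results at fixed noise. Networks are covered only when they nearly minimize the empirical loss. Theorem 2 uses widely separated boxes, and the true score can be informative on other arrangements and outside the support. Theorem 4 does not cover unbounded ratios between noise scales.

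# Appendix

## A Local Limits: Complete Proofs

We use the following approximation property (Stein & Weiss, 1971, Theorem I.1.25). If $x$ is a Lebesgue point of $p$ and $g$ has a bounded, integrable, radially decreasing majorant, then

$$\int|g(u)|\,|p(x+D_nu)-p(x)|\,du\to0 \tag{4}$$

for scalar $D_n\to0$. The admissible case follows by a change of variables and a fixed dilation of the majorant.

### A.1 Proof of Theorem 1

Admissibility gives $D_n\to0$ in all three cases. The points $U_i$ have mean measure $\nu_n(2\pi)^{-d/2}p(x+D_nu)\,du$. Write $V_n$ and $S_n$ for the numerator and denominator of $\hat f(x)$.

**Case 1.** By (4), this mean measure converges in total variation on every ball. The points in a ball therefore converge to the Poisson process defining $F_{\nu p(x)}$. At distinct test points, the corresponding neighborhoods are eventually disjoint, so the limits are independent.

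Again by (4), the limiting expectation of $\sum_{\|U_i\|>R}K(U_i)(1+\|U_i\|)$ tends to zero as $R\to\infty$. Hence $(S_n,V_n)\Rightarrow(S,V)$, and $S>0$ almost surely.

**Case 2.** Let $\rho=\nu_n^{1/d}$ and $v_i=\rho U_i$, ordered by increasing norm. The matrix $D_n/\rho$ has noise volume one, so case 1 applies to the $v_i$. For $i\ge2$ and $\rho<1$,

$$\frac{K(U_i)}{K(U_1)}\le\Big(\frac{K(v_2)}{K(v_1)}\Big)^{\rho^{-2}-1}\frac{K(v_i)}{K(v_1)} .$$

The first factor tends to zero in probability, and $\sum_iK(v_i)(1+\|v_i\|)/K(v_1)$ is tight. Thus $\rho\hat f(x)-v_1\to0$ in probability. The limiting mean number of $v_i$ in a ball of radius $r$ is $p(x)r^d/(2^{d/2}\Gamma(d/2+1))$, which gives the claim.

**Case 3.** At first assume only that $\nu_n\to\infty$ and $D_n\to0$. By (4),

$$\mathbb ES_n/\nu_n\to p(x),\qquad \operatorname{Var}S_n=O(\nu_n),\qquad \operatorname{Cov}(V_n)/\nu_n\to2^{-d/2-1}p(x)I_d .$$

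The centering terms are $O(\nu_n^2/n)=o(\nu_n)$. Cross-covariances at distinct points are also $o(\nu_n)$, because every observation has a uniformly vanishing summand at one of the two points. The summands are bounded, so the Lindeberg theorem applies. Since $\mathbb EV_n=f^*_{D_n}(x)\,\mathbb ES_n$,

$$\hat f(x)=(1+o_P(1))\,f^*_{D_n}(x)+\frac{Z_n(x)}{\sqrt{2^{d/2+1}\nu_np(x)}},\qquad Z_n(x)\Rightarrow\mathcal N(0,I_d), \tag{5}$$

with independent limits at distinct points.

If $p$ is differentiable at $x$, then

$$\int K(u)u\,[p(x+D_nu)-p(x)]\,du=O(\|D_n\|).$$

Indeed, the bracket is $O(\|D_nu\|)$ on a fixed neighborhood of $x$, and the rest of the integral is smaller than any power of $\|D_n\|$. So $f^*_{D_n}(x)=O(\|D_n\|)$, and (5) proves the claim. ∎

**Two facts about $F_N$.** The central limit theorem for the Poisson sums gives $2^{d/2}N\|F_N\|^2\Rightarrow G_{d/2}$ as $N\to\infty$. Thus $C_d(N,\delta)\to C_d(\infty,\delta)$.

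Also, $\|F_N\|$ has no atoms. Given the other points, with sums $S_0$ and $V_0$, the nearest point $u$ is uniform in a ball. The function $\|K(u)u+V_0\|^2/(K(u)+S_0)^2$ is real analytic and nonconstant on $\mathbb R^d$, so its level sets are null. In particular, the convergence in Theorem 1 implies convergence of ordering probabilities.

### A.2 Proof of Corollary 1

Here $\nu_n\asymp n^{1/(d+1)}$, so case 3 applies at almost every point with $p>0$. Consider the conditional probability, given the training sample, that a test score lies below a fixed threshold. Its first two moments involve one and two test points, respectively. By Theorem 1 and dominated convergence, its mean converges and its variance vanishes. This proves part 1.

For part 2, let $\hat q=S_n/\nu_n$ be the density of the noisy training inputs. Then

$$\widehat{\mathcal L}(f_\theta)-\widehat{\mathcal L}(\hat f)=\tfrac12\int\|f_\theta-\hat f\|^2\,\hat q .$$

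For each $\eta>0$, the set where $\nu_n\|f_\theta-\hat f\|^2>\eta$ therefore has $\hat q$-mass $o_P(1)$. Moreover, $\mathbb E\|\hat q-p\|_1=2\int\mathbb E(p-\hat q)_+\to0$. The set thus has $p$-mass $o_P(1)$, and $a$-mass $o_P(1)$ by absolute continuity.

For part 3, the bracket in (2) equals $a(x)p(y)(1-e^{-\delta})\le\delta\,a(x)p(y)$. Let $k=d/2$ and $Y=\log(G_k'/G_k)$. The variance of $\log G_k$ is $\sum_{j\ge0}(k+j)^{-2}\le k^{-1}+k^{-2}$. The limiting loss in AUC is therefore at most

$$\sup_{\delta>0}\delta\Pr(Y\ge\delta)\le\tfrac12\mathbb E|Y|\le\tfrac12\sqrt{2(k^{-1}+k^{-2})}=\frac{\sqrt{d+2}}d .\qquad∎$$

## B Rearrangement: Proof of Theorem 2

### B.1 Construction

Let the nonzero bins have heights $\lambda_1,\dots,\lambda_B$, extended periodically in the index, and put $\Lambda=\lambda_{\max}/\lambda_{\min}$. Choose an integer $M\ge(8\Lambda+4)/\eta$, and then a large $R$. For $1\le i\le BM$, define

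$$c_1=R,\qquad c_{i+1}=c_i^4,\qquad I_i=[c_i-\tfrac12,c_i+\tfrac12].$$

Let $p$ be proportional to $\lambda_i$ on $I_i\times[-\frac12,\frac12]^{d-1}$. A rescaling of the first coordinate makes this a rearrangement of the given histogram. Rescaling a coordinate together with its noise leaves (1) unchanged, so we work with unit boxes.

The density is a product, and

$$f_D^*(x)=\big(g_{\sigma_1}(x_1),\,g^0_{\sigma_2}(x_2),\dots,g^0_{\sigma_d}(x_d)\big).$$

Here $g_\sigma$ is the true score of the first marginal and $g_\sigma^0$ is that of the uniform law on $[-\frac12,\frac12]$.

For $|b|\le\frac12$, put $z_\pm=(\frac12\mp b)/\sigma$, and let $\phi=\Phi'$. The smoothed uniform density $q(b)=\Phi(z_+)-\Phi(-z_-)$ satisfies

$$q\le\phi(0)/\sigma,\qquad q''=-\sigma^{-2}[z_+\phi(z_+)+z_-\phi(z_-)]\le-\sigma^{-3}\phi(1/\sigma).$$

Consequently,

$$g^0_\sigma(b)=\frac{\phi(z_-)-\phi(z_+)}{q(b)},\qquad (g_\sigma^0)'\le\frac{\sigma q''}q\le-s_\sigma,\qquad s_\sigma:=\sigma^{-1}e^{-1/(2\sigma^2)}. \tag{6}$$

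### B.2 Balance of sublevel sets

Fix $\sigma$ and $t$, and let $E=\{|g_\sigma|\le t\}$. We compare the total lengths $\sum_i|E\cap I_i|$ over two residue classes of $i$ modulo $B$. Call $i$ *near* if $c_i\le\sqrt\sigma$ and *far* if $c_i\ge\sigma^2$. At most one index is neither, and it contributes at most 1 to the difference.

**Far indices.** Points of the other intervals lie at distance $r\ge c_i/2$ from $I_i$, so $\sigma^2\le2r$. For $x\in I_i$, the kernel is at least $e^{-1/(2\sigma^2)}$ on $I_i$, and $|g^0_\sigma|\le1/\sigma$. Bounding the contribution of the other intervals in (1) gives

$$\frac{|g_\sigma(c_i+b)-g^0_\sigma(b)|}{s_\sigma}\le BM\Lambda\sup_{r\ge R/2}(r+1)e^{-(r^2-2)/(4r)}\le\frac1{4M} \tag{7}$$

for large $R$. By (6), $|E\cap I_i|$ is within $1/M$ of $|\{b\in[-\frac12,\frac12]:|g_\sigma^0(b)|\le t\}|$. The far indices are consecutive, and each class has at most $M$ of them. They contribute at most 3 to the difference.

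**Near indices.** Suppose there are $j$ of them. If $j\le8\Lambda$, they contribute at most $8\Lambda$.

Otherwise $\sigma\ge R^2$, and the near intervals lie in $J=[0,2\sqrt\sigma]$. For $x\in J$, let $U=(X-x)/\sigma$, where $X$ follows the first marginal reweighted by $K(U)$. Differentiation gives $\sigma g_\sigma'(x)=\operatorname{Var}U-1$.

On near intervals, $U^2\le4/\sigma$, and their total unnormalized weight is at least $j\lambda_{\min}/2$. The exceptional interval contributes at most $\lambda_{\max}$ to the unnormalized second moment, since $u^2K(u)<1$. On far intervals, $|U|\ge\sigma/2\ge R^2/2$, so together they also contribute at most $\lambda_{\max}$ for large $R$. Hence

$$\mathbb EU^2\le4/\sigma+4\Lambda/j<1 .$$

Thus $g_\sigma$ decreases on $J$, and $E\cap J$ is an interval. It contains a consecutive run of near intervals and parts of at most two more. This contributes at most 3 to the difference.

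**Conclusion.** The class totals differ by at most $8\Lambda+4\le\eta M$. Every nonempty section of $\{\|f_D^*\|\le t\}$ in the first coordinate has the form $E$. The uniform laws on any two classes therefore give this set probabilities within $\eta$ of each other. Both $p$ and $a$ are mixtures of these laws. ∎

The same counting bound holds for every convex set, because its sections are intervals.

## C High-Dimensional Limits

### C.1 A coupling across densities

Put $m=d/2$ and $\beta_d=m^{-1}(\Gamma(m+1)/N_d)^{1/m}$. Throughout this appendix, $\beta_d\to\beta\in[0,\infty]$. By Stirling's formula, $\beta=1/\alpha$. Polar coordinates represent the Poisson process as

$$U_i=\sqrt{2mz_i}\,\theta_i,\qquad z_i=\beta_d\tau_i^{1/m},$$

where the $\theta_i$ are independent uniform unit vectors, independent of $(\tau_i)$. Set

$$K_i=e^{-mz_i},\qquad r_i=K_i\sqrt{2mz_i},\qquad Q=\sum_ir_i^2 .$$

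Then $S=\sum_iK_i$, $V=\sum_ir_i\theta_i$, and

$$L:=\log\|F_{N_d}\|^2=(\log Q-2\log S)+\log(\|V\|^2/Q). \tag{8}$$

Replacing each $z_i$ by $e^{-\delta/m}z_i$ gives local mass $N_de^\delta$. Primes denote quantities under this coupling.

For $j=1,2$, let $W_i=z_i^{j-1}e^{-jmz_i}$. These are proportional to the terms of $S$ and $Q$, respectively. Put $z_j^*=\max(\beta,1/j)$.

### C.2 Four lemmas

**Lemma 1 (Radial concentration).** *If $\beta<\infty$, then for each $A>0$ and $j=1,2$,*

$$\frac{\sum_iW_i\,(e^{A|z_i-z_j^*|}-1)}{\sum_iW_i}\xrightarrow{\ P\ }0 .$$

*Proof.* Fix $\eta>0$. Points within $\eta$ of $z_j^*$ contribute at most $e^{A\eta}-1$. Since $z_1\to\beta$, with probability tending to one all other points lie in

$$\Omega=\{z>0:\ z>\beta-\eta,\ |z-z_j^*|>\eta\}.$$

The function $\chi(z)=\log z-jz$ is strictly concave with maximum at $1/j$. It follows that $\sup_\Omega\chi<\chi(z_j^*)$. The $z_i$ have intensity $m\beta_d^{-m}z^{m-1}$, so the expected contribution of $\Omega$ to the numerator is at most

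$$m\beta_d^{-m}\int_\Omega e^{m\chi(z)}z^{j-2}e^{A|z-z_j^*|}\,dz\le\beta_d^{-m}e^{m(\sup_\Omega\chi+o(1))}.$$

For $\zeta>0$, the number of points in $(z_j^*+\zeta,z_j^*+2\zeta)$ is Poisson with mean asymptotic to $((z_j^*+2\zeta)/\beta_d)^m\to\infty$. With probability tending to one, the denominator is therefore at least $\beta_d^{-m}e^{m(\chi(z_j^*+2\zeta)-o(1))}$. Choose $\zeta$ with $\chi(z_j^*+2\zeta)>\sup_\Omega\chi$, apply Markov's inequality, and let $\eta\to0$. ∎

**Lemma 2 (Radial sums).** *Let $\beta<\infty$. There are deterministic $w_d>0$ such that:*

1. *if $j\beta>1$, then $\sum_iW_i/w_d\to\sum_i\tau_i^{-j\beta}$ almost surely;*
2. *if $j\beta\le1$, then $\sum_iW_i/w_d\to1$ and $\max_iW_i/w_d\to0$ in probability.*

*Proof.* Up to a deterministic factor, $W_i=w(\tau_i)$, where

$$w(t)=t^{(j-1)/m}\exp\{-j\beta_dm(t^{1/m}-1)\}\to t^{-j\beta}.$$

For $t\ge1$, we have $w(t)\le t^{1/m-j\beta_d}$. Since $\tau_i/i\to1$, dominated convergence proves part 1.

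If $0<j\beta\le1$, then $w\le1$ on $[1,\infty)$ for large $d$, and $\int_1^\infty w\to\infty$ by Fatou's lemma. The sum over $\tau_i>1$ has this integral as its mean, and its variance is at most its mean. The remaining terms have a bounded sum almost surely. This proves part 2 for $\beta>0$.

If $\beta=0$, then $N_d\to\infty$, and direct integration gives

$$\frac{\operatorname{Var}S}{(\mathbb ES)^2}=\frac{2^{-m}}{N_d},\qquad\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}=\frac{m+1}{4mN_d}.$$

The variance of a Poisson sum is the expected sum of its squared terms, so these ratios also control the largest term. ∎

**Lemma 3 (Angular noise).** *Conditionally on the radii, $\mathbb E(\|V\|^2/Q-1)^2\le2/d$. If $\max_ir_i^2/Q\to0$ in probability, the conditional law of $\sqrt m\log(\|V\|^2/Q)$ converges to $\mathcal N(0,1)$ in probability.*

*Proof.* Normalize $Q=1$. Then $\|V\|^2-1=2\sum_{l<i}r_lr_i\,\theta_l\cdot\theta_i$. These inner products are uncorrelated with variance $1/d$, which gives the first claim. The same calculation bounds the variance of $\|V_i\|^2$ by $2/d$, where $V_i=\sum_{l\le i}r_l\theta_l$.

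For the second claim, passing to subsequences lets us treat the radii as deterministic. The variable $\sqrt m(\|V\|^2-1)$ is the sum of the martingale differences $2\sqrt m\,r_i\,\theta_i\cdot V_{i-1}$. Their conditional variances sum to

$$2\sum_ir_i^2\|V_{i-1}\|^2=1-\sum_ir_i^4+O_{L^2}(d^{-1/2})\ \to\ 1 .$$

Since $\mathbb E(\theta\cdot v)^4\le3\|v\|^4/d^2$, their fourth moments sum to $O(\sum_ir_i^4)\to0$. These two conditions imply a standard normal limit (Hall & Heyde, 1980, Corollary 3.1, applied after discarding a tail that is negligible in $L^2$). Taking the logarithm does not change the limit. ∎

**Lemma 4 (Response to density).** *If $\beta<\infty$ and $\delta=\delta_d$ is bounded, then*

$$\log\frac{S'}S=\delta\,(z_1^*+o_P(1)),\qquad\log\frac{\|V'\|^2}{\|V\|^2}=\delta\,(2z_2^*+o_P(1)).$$

*Hence $L'-L=-\delta\,(\kappa(\alpha)+o_P(1))$.*

*Proof.* Let $\bar\delta=m(1-e^{-\delta/m})=\delta(1+o(1))$, and fix $A>\sup_d|\bar\delta|$. Then $K_i'=K_ie^{\bar\delta z_i}$ and $r_i'=r_ie^{\bar\delta z_i-\delta/d}$. Put $e_{ij}=e^{\bar\delta(z_i-z_j^*)}-1$. By convexity,

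$$|e_{ij}|\le\frac{|\bar\delta|}A\big(e^{A|z_i-z_j^*|}-1\big).$$

Lemma 1, together with $(e^y-1)^2\le e^{2y}-1$ for $y\ge0$, gives

$$\sum_iK_i|e_{i1}|=o_P(1)\,|\delta|\,S,\qquad\sum_ir_i^2e_{i2}^2=o_P(1)\,\delta^2Q .$$

The first estimate proves the formula for $S'$. The second sum is the conditional second moment of $\sum_ir_ie_{i2}\theta_i$. Since $\|V\|^2/Q\to1$ in probability, this vector has norm $o_P(1)|\delta|\,\|V\|$, which proves the formula for $V'$. Finally, $2z_1^*-2z_2^*=\kappa(\alpha)$. ∎

### C.3 Proof of Theorem 5

Lemmas 2 and 3 applied to (8) give $L-b_d\Rightarrow\xi_\alpha$. Lemma 4 with $\delta=\log t$ gives the first assertion.

If $2\le\alpha<e$, then $\mathbb ES'=tN_d\to0$, so $\|F^{\rm in}_{tN_d}\|/\|V'\|\to1$ in probability. By Lemmas 2 and 3, $\log\|V\|^2$ is deterministic up to $o_P(1)$. Lemma 4 adds $2z_2^*\log t=\log t$.

If $\alpha>e$, then $N_d\to\infty$ and $S'\to\infty$ in probability. Thus $\|F^{\rm in}_{tN_d}\|/\|F_{tN_d}\|\to1$, and the first assertion applies. ∎

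### C.4 Proof of Theorem 3

Taking $N=\infty$ shows that $\epsilon_d\ge0$. For the upper bound, consider arbitrary $N_d$ and $\delta=\delta_d\ge0$ along any sequence of dimensions. Pass to a subsequence on which $\delta\sqrt d\to\gamma\in[0,\infty]$. Since $\sqrt m\log(G_m/m)\Rightarrow\mathcal N(0,1)$,

$$H_{d/2}(\delta)\to\Phi(\gamma/2).$$

There is nothing to prove if $\gamma=\infty$ or $N_d=\infty$. We may therefore assume $\gamma<\infty$, so that $\delta\to0$. If $N_d=0$, then $C_d=H_1(\delta)\to1/2$.

Otherwise pass to a subsequence with $\beta_d\to\beta$. Use tildes for an independent copy of the coupled processes, so that $C_d=\Pr(L>\tilde L')$.

**Case $\beta\le1/2$.** By Lemmas 2 and 3, $L=T+Z/\sqrt m$, where $T$ depends only on the radii and the conditional law of $Z$ tends to $\mathcal N(0,1)$. By Lemma 4, $\sqrt m(\tilde L-\tilde L')\to\gamma/\sqrt2$ in probability. Hence

$$C_d=\mathbb E\,\Phi\big(\gamma/2+\sqrt{m/2}\,(T-\tilde T)\big)+o(1).$$

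The variable $T-\tilde T$ is symmetric. For $x\ge0$, the quantity $\Phi(x+y)+\Phi(x-y)-1$ is the Gaussian mass of an interval of length $2x$, so it is at most $2\Phi(x)-1$. Therefore $C_d\le\Phi(\gamma/2)+o(1)$.

**Case $1/2<\beta<\infty$.** Lemmas 2–4 give $L-\tilde L'\Rightarrow\xi_\alpha-\tilde\xi_\alpha$. Given $\tau_2,\tau_3,\dots$, the time $\tau_1$ is uniform on $(0,\tau_2)$, and $e^{\xi_\alpha}$ is a nonconstant rational function of $\tau_1^{-\beta}$. So $\xi_\alpha$ has no atoms, and $C_d\to1/2$.

**Case $\beta=\infty$.** Put $\rho=\log(\tau_2/\tau_1)$. Almost surely, $K_2/K_1=e^{-\beta_d(\rho+o(1))}$. For $i\ge3$, we have $K_i/K_2\le(\tau_i/\tau_2)^{-\beta_d\tau_2^{1/m}}$. By dominated convergence,

$$\sum_{i\ge3}\frac{K_i}{K_2}\Big(\frac{\tau_i}{\tau_1}\Big)^{1/d}\to0 .$$

Since $\theta_1\cdot\theta_2\to0$ in probability, expansion around the nearest point gives

$$L=\log\|U_1\|^2-(2+o_P(1))\,K_2/K_1 .$$

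Equivalently,

$$m\big(L-\log(d\beta_d)\big)=\log\tau_1-\exp\{\log m-\beta_d(\rho+o_P(1))\}. \tag{9}$$

The same formula holds for $\tilde L'$ with $(\tilde\tau_1,\tilde\rho)$ and an extra term $-\delta=o(1)$.

Pass to a subsequence with $(\log m)/\beta_d\to\ell\in[0,\infty]$. If both $\rho$ and $\tilde\rho$ exceed $\ell$, both exponential terms vanish, and the larger of $\tau_1,\tilde\tau_1$ has the higher score. If $\min(\rho,\tilde\rho)<\ell$, the exponential term belonging to the minimum diverges and dominates, and that point has the lower score. These cases are exhaustive almost surely. The resulting rule treats the two independent copies symmetrically, so $C_d\to1/2$.

In every case, $\limsup C_d\le\Phi(\gamma/2)$. ∎

## D Optimal Noise: Proof of Theorem 4

Let $\mathcal E(\nu)$ denote the expectation in (3). Then $\mathcal E(\infty)=\mathrm{Eff}_{d/2}>0$.

**Lower bound.** For any rearrangement and any $\nu<\infty$, choose scalar noise with $\nu_n\to\nu$. Cases 1 and 2 of Theorem 1 require no smoothness, so the efficiency tends to $\mathcal E(\nu)$. Also, $\mathcal E(\nu)\to\mathcal E(\infty)$ as $\nu\to\infty$, by Appendix A.1. Thus $\mathrm{Val}(p)\ge\sup_\nu\mathcal E(\nu)$.

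**Upper bound.** Take $p$ from Appendix B with $\eta\le(\mathrm{AUC}^*-\frac12)\,\mathrm{Eff}_{d/2}$. Let $D_n$ be admissible, and put $\sigma_n=\|D_n\|$. Every subsequence has a further subsequence on which $D_n/\sigma_n$ converges to an invertible diagonal matrix $D^0$, and $\sigma_n\to\sigma$ and $\nu_n\to\nu$ in $[0,\infty]$. There are four cases.

*Case $0<\sigma<\infty$.* By the law of large numbers, $\hat f(x)\to f^*_{\sigma D^0}(x)$ in probability. The squared norm of this limit is real analytic. It is unbounded because $p$ has compact support, so ties have probability zero. Theorem 2 bounds the limiting AUC by $\frac12+\eta$, and the efficiency by $\mathrm{Eff}_{d/2}$.

*Case $\sigma=\infty$.* All kernel weights tend to one, so $\sigma_n\hat f(x)\to(D^0)^{-1}(\mathbb EX_1-x)$ in probability. The norm of this limit has convex sublevel sets and null level sets. The last remark of Appendix B gives the same bound.

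*Case $\sigma=0$, $\nu<\infty$.* By Theorem 1, the efficiency tends to $\mathcal E(\nu)$.

*Case $\sigma=0$, $\nu=\infty$.* Pass to a subsequence with $\sigma_n^2\log\nu_n\to\ell\in[0,\infty]$. Let $b\in(-\frac12,\frac12)^d$ be the position of $x$ relative to the center of its box. Every index is far for large $n$. By (6) and (7), for almost every $b$,

$$\sigma_n^2\log\|f^*_{D_n}(x)\|^2\to-\psi(b),\qquad\psi(b)=\min_j\frac{(\frac12-|b_j|)^2}{(D^0_{jj})^2}.$$

The variable $\psi(b)$ has no atoms for uniform $b$. We now apply (5).

- If $\psi(b)<\ell$, the true score dominates, and $\sigma_n^2\log\|\hat f(x)\|^2\to-\psi(b)$ in probability.
- If $\psi(b)>\ell$, sampling error dominates. The Gamma limit of Theorem 1 holds, and $\sigma_n^2\log\|\hat f(x)\|^2\to-\ell$ in probability.

Under $\mu$, the positions of the two points within their boxes are independent, uniform, and independent of their density levels. Pairs with $\psi>\ell$ at both points are correctly ordered with limiting probability $H_{d/2}(\delta)$. All other pairs are ordered by $\psi$ alone, which is correct half the time. The limiting efficiency is

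$$\Pr(\psi(b)>\ell)^2\;\mathrm{Eff}_{d/2}\le\mathcal E(\infty).$$

These four cases prove (3). Finally, Theorem 3 gives $\mathcal E(\nu)\le\mathrm{Eff}_{d/2}+\epsilon_d$ for every $\nu$. ∎
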